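# Excluding a Conformal Pipeline Without Certifying a Competitor

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage-constrained model confidence sets discard a feasible pipeline only after a particular cheaper pipeline has been certified. It would be enough to know that *some* cheaper pipeline is feasible. We determine how much data this weaker conclusion saves when $k$ independent competitors satisfy every constraint with margin $\Delta$. With one constraint, the optimal sample size has order $1/(k\Delta^2)$. With two constraints, and validity required for all i.i.d. streams, it is
$$\Delta^{-2}\exp\Big\{-(1+o(1))\sqrt{\pi^3\log k/(4G)}\Big\},$$
where $G$ is Catalan's constant. If validity is required for all adapted streams, the second constraint removes the saving, and the order is $\Delta^{-2}$. The constant comes from an extremal problem for polynomials, which we solve using a theta-function identity and a Monge–Ampère equation. The same method shows that the intersection of two $N$-bit majority functions has threshold degree $(\sqrt2/\pi+o(1))\log N$.

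## 1. Introduction

A conformal pipeline is worth keeping if it meets its coverage constraints and no cheaper pipeline does. Li and Zhu (2026) construct a sequential confidence set, CC-SMCS, for the pipelines with this property. Their procedure projects a rectangle of confidence sequences onto the constrained argmin. It removes a feasible pipeline once the intervals of one cheaper competitor all lie on the feasible side. At margin $\Delta$, their guarantee requires $\Delta^{-2}$ observations up to logarithmic factors.

This rule establishes more than exclusion requires, because it names the competitor. If many competitors each look slightly feasible, their combined evidence might show much earlier that they cannot all be infeasible. How much earlier?

With one constraint, one can average over competitors. With two, averaging is invalid. Half of the competitors may violate the first constraint and half the second, while both averages look satisfactory. Evidence must be pooled through a nonlinear function that distinguishes one quadrant from the other three. The function must work at all scales, since a competitor may satisfy one constraint comfortably and miss the other narrowly.

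**Contributions.**

1. We give pooled exclusion rules that are valid in finite samples under arbitrary dependence between pipelines.
2. We find the optimal sample size for exclusion, including the exact constant in the exponent for two constraints (Theorem 5.3). This rests on sharp asymptotics for separating a quadrant by a polynomial (Theorem 5.2).
3. We show that, with several constraints and no stationarity, pooling saves at most a constant factor (Theorem 5.4). In that generality CC-SMCS is optimal for this task up to logarithms.
4. We determine the leading constant in the threshold degree of the intersection of two majorities (Theorem B.1).

## 2. Related Work

**Model confidence sets and feasibility testing.** Model confidence sets were introduced by Hansen et al. (2011) and made sequential by Arnold et al. (2026). We use the constrained target of Li and Zhu (2026), whose $\Delta^{-2}$ lower bound concerns one competitor. Pooling across alternatives appears in the test for the lowest mean of Kaufmann et al. (2018), and our one-constraint rule is an instance of that idea. Gangrade et al. (2024) test feasibility of linear programs, where mixtures of actions are allowed. Here a single pipeline must satisfy all constraints.

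**Polynomial separation.** Minsky and Papert (1969) showed that the intersection of two majorities has unbounded threshold degree. Beigel et al. (1995) obtained $O(\log N)$ from the rational approximations of Newman (1964), and Sherstov (2013) proved $\Omega(\log N)$. We are not aware of an earlier determination of the constant.

The closest statistical work is Wu (2027, Theorem 4). For an audit with two competing predictors and gap $d$, it uses the link with majorities and finds that the convex hulls of the hypotheses are at distance $\exp\{-\Theta(\log^2(1/d))\}$. Thus the statistical relevance of this link, and the quadratic order of the exponent in Theorem 5.2, are already known. We determine the constant, by an argument that does not use rational approximation. Wu also hides a changing best predictor behind an i.i.d. mixture, which is related to our construction for Theorem 5.4.

**Tools.** Unbiased polynomial estimation and its duality with moment matching follow Lepski et al. (1999) and Cai and Low (2011). The theta identity in Lemma A.1(i) is a form of classical formulas for vortex lattices (Abrikosov, 1957) and coherent states (Perelomov, 1971). The function in Lemma A.4 is, up to normalization, the surface tension of domino tilings (Cohn et al., 2001; Kenyon et al., 2006). We prove the properties that we need.

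## 3. Setup and Target

There are $M=k+1$ pipelines and $R$ constraints, with unit exposure and common threshold $\tau\in(0,1)$. The miss indicators $B_{mrt}=\mathbf 1\{Y_t\notin C_{mrt}\}$ are adapted to a filtration $(\mathcal G_t)$. Put
$$\Gamma_{mr,t}=\frac1t\sum_{s\le t}\mathbb E[B_{mrs}\mid\mathcal G_{s-1}]-\tau .$$
Pipeline $m$ is feasible at time $t$ if $\max_r\Gamma_{mr,t}\le0$. The oracle set $\mathcal M_t^\star$ consists of the cheapest feasible pipelines.

To isolate exclusion by cost, we fix the costs and let pipeline $M$ be a fallback that never misses. The *competitors* $j\le k$ are strictly cheaper. Hence
$$M\in\mathcal M^\star_t\iff \max_r\Gamma_{jr,t}>0\ \text{ for every }j\le k. \tag{1}$$
Any array of competitor misses can occur: take $Y_t\in\{0,1\}^{k\times R}$ and $C_{jrt}=\{y:y_{jr}=0\}$.

**Definition 3.1 (Valid exclusion).** An exclusion time $T$ is a possibly randomized stopping time for the miss indicators. It is *valid* over a class of laws if $\mathbb P(T<\infty,\ M\in\mathcal M_T^\star)\le\delta$ throughout the class.

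The first exclusion of $M$ by any level-$(1-\delta)$ sequential model confidence set is valid. Conversely, dropping $M$ at a valid time $T$ defines such a confidence set.

We consider two classes. The class $\mathcal P_{\rm all}$ contains all adapted processes, as in Li and Zhu (2026). In $\mathcal P_{\rm iid}$, the arrays $(B_{jrt})_{j,r}$ are i.i.d. over time, with their natural filtration and arbitrary dependence within a round. For these laws, write $\mu_{jr}=\tau-\mathbb P(B_{jr1}=1)$ for the margins.

**Definition 3.2 (Sample size of exclusion).** Let $\mathcal A_\Delta\subset\mathcal P_{\rm iid}$ consist of the laws with independent indicators and all $\mu_{jr}\ge\Delta$. For $\bullet\in\{\mathrm{iid},\mathrm{all}\}$, let $n_\bullet$ be the least $n$ for which some $T$ valid over $\mathcal P_\bullet$ satisfies $\mathbb P(T\le n)\ge1-\delta$ throughout $\mathcal A_\Delta$.

Independence between competitors is used to measure power. It is never assumed for validity.

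## 4. Pooled Exclusion Rules

### 4.1 One constraint

Let $X_t=\tau-k^{-1}\sum_{j\le k}B_{j1t}$ and fix $\lambda\in(0,1/4]$. The *linear rule* excludes $M$ at the first time $t$ with
$$\sum_{s\le t}(\lambda X_s-\lambda^2X_s^2)\ge\log(1/\delta). \tag{2}$$
This is an empirical-Bernstein test (Howard et al., 2021) applied to the average competitor.

### 4.2 Several constraints

Write $\|F\|_1$ for the sum of the absolute values of the coefficients of a polynomial $F$.

**Definition 4.1 (Separator).** For $L>0$, an *$L$-separator with gap $\eta$* is a real polynomial $F$ in $R$ variables such that $\|F\|_1\le1$ and
$$F\le0\ \text{ on }\ \mathcal N=\{x\in[-1,1]^R:\min_rx_r\le0\},\qquad F\ge\eta\ \text{ on }\ [e^{-L},1]^R .$$

Given a separator of degree at most $d$, the *polynomial rule* uses batches $0,\dots,d$ of $b$ observations each. Let $\hat\mu^{(i)}_{jr}$ be the empirical margins in batch $i$, and set
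$$\varrho=\sqrt{\frac{\log(4Rk^2/\delta)}{2b}},\qquad v_{jl}=\max_r|\operatorname{Cov}(B_{jr1},B_{lr1})|,\qquad v=\frac1{k^2}\sum_{j,l}v_{jl}.$$

1. Compute the plug-in estimate $\hat v$ from batch $0$.
2. For $1\le i\le d$, put $X^{(i)}_{jr}=\hat\mu^{(i)}_{jr}/(2\varrho)$ if $|\hat\mu^{(0)}_{jr}|\le\varrho$. Otherwise put $X^{(i)}_{jr}=\operatorname{sign}\hat\mu^{(0)}_{jr}$.
3. Obtain $\hat F_j$ from $F$ by replacing each monomial $x_{r_1}\cdots x_{r_q}$, with $r_1\le\dots\le r_q$, by $X^{(1)}_{jr_1}\cdots X^{(q)}_{jr_q}$.
4. Exclude $M$ at time $(d+1)b$ if $k^{-1}\sum_j\hat F_j>\{2^{d+1}(\hat v+3\varrho)/\delta\}^{1/2}$.

**Proposition 4.2.** *The polynomial rule is valid over $\mathcal P_{\rm iid}$. It excludes $M$ with probability at least $1-\delta$ under every law in $\mathcal P_{\rm iid}$ satisfying*
$$\min_{j,r}\mu_{jr}\ge2\varrho e^{-L},\qquad \delta\eta^2>2^{d+3}(v+6\varrho). \tag{3}$$

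The rule therefore resolves margins smaller than the width of a simultaneous confidence interval by the factor $e^{L}$. Its power bound involves dependence only through $v$, which is at most $1/(4k)$ for independent competitors. Appendix A.4 gives the proof.

All oracle pipelines have the same list of cheaper competitors. The rule can thus be run for every pipeline without a multiplicity correction. It can also be intersected with CC-SMCS after splitting $\delta$.

## 5. Theoretical Guarantees

**Assumption 5.1.** The quantities $R$, $\tau$ and $\delta\in(0,1/2)$ are fixed, $k\to\infty$, and $0<\Delta\le1/k$.

Asymptotic statements are uniform in $\Delta$, and logarithms are natural. Put
$$G=\sum_{i\ge0}\frac{(-1)^i}{(2i+1)^2},\qquad D=\frac{8G}{\pi^3}.$$

### 5.1 The optimal gap

**Theorem 5.2.** *Let $s(L)$ be the supremum of the gaps of $L$-separators in two variables, of any degree. Then*
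$$\lim_{L\to\infty}L^{-2}\log s(L)=-D .$$
*For each $\theta>0$ and all large $L$, some $L$-separator of degree $O_\theta(L)$ has gap $e^{-(D+\theta)L^2}$.*

The proof, in Appendices A.1–A.3, works in logarithmic coordinates. A polynomial with convex growth profile $f$ looks locally like a Gaussian sum over $\mathbb Z^2$. Such a sum can have the required signs when $\det\nabla^2f>\pi^{-2}$, and cannot when $\det\nabla^2f<\pi^{-2}$. The extremal profile solves $\det\nabla^2f=\pi^{-2}$ on a square, and its depth is $D$.

### 5.2 The value of pooling

**Theorem 5.3.** *Under Assumption 5.1:*

*(a) If $R=1$, then $n_{\rm iid}\asymp n_{\rm all}\asymp1/(k\Delta^2)$.*

*(b) If $R=2$, then*
$$n_{\rm iid}=\Delta^{-2}\exp\{-(\kappa+o(1))\sqrt{\log k}\},\qquad\kappa=\sqrt{\frac{\pi^3}{4G}}=2.909\ldots$$

*(c) If $R\ge3$, then $n_{\rm iid}=\Delta^{-2}\exp\{-\Theta(\sqrt{\log k})\}$.*

With several constraints, the saving exceeds every power of $\log k$ but is smaller than every power of $k$. Appendix A.5 gives the proof.

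### 5.3 The limit without stationarity

**Theorem 5.4.** *Under Assumption 5.1, $n_{\rm all}\asymp\Delta^{-2}$ for every $R\ge2$.*

Power is measured on the same i.i.d. laws as before. The loss comes entirely from the stronger validity requirement. Appendix A.6 constructs a process whose observed law is exactly that of independent, strictly feasible competitors. Yet for order $\Delta^{-2}$ rounds, all competitors are infeasible except at a set of times when the rule rarely stops.

## 6. Conclusion

With one constraint, insisting on a certified competitor can waste a polynomial factor in the size of the library. With several constraints, the available saving is subpolynomial for i.i.d. streams and bounded for adapted streams.

These are statements about large, weakly correlated libraries. We report no experiments and claim no practical gain for a handful of similar pipelines. The exact constant for $R\ge3$ remains open.

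## Appendix A. Proofs

Constants $c,C>0$ may change from line to line.

### A.1 Gaussian lattice sums

For $\alpha,\beta\in\mathbb Z^2$, define
$$\chi(\alpha)=(-1)^{\alpha_1+\alpha_2+\alpha_1\alpha_2},\qquad\sigma_\beta=((-1)^{\beta_2},(-1)^{\beta_1}).$$
The vectors $\sigma_\beta$ represent the four quadrants, and $\chi(\beta)=1$ exactly when $\sigma_\beta=(1,1)$. In multi-index notation,
$$\chi(\alpha-\beta)=\chi(\alpha)\chi(\beta)\sigma_\beta^\alpha. \tag{4}$$
For a positive definite $2\times2$ matrix $A$, let $g_A(y)=e^{-y^\top Ay/2}$ and
$$\Theta_A(\xi)=-\sum_{\alpha\in\mathbb Z^2}\chi(\alpha)g_A(\alpha-\xi).$$
This function is $2\mathbb Z^2$-periodic in $\xi$ and jointly continuous in $(A,\xi)$.

**Lemma A.1.**

*(i) If $\det A=\pi^2$, then $\Theta_A\ge0$, $\Theta_A\not\equiv0$ and $\Theta_A(0)=0$.*

*(ii) If $\det A<\pi^2$, then $\Theta_A>0$.*

*(iii) If $\det A>\pi^2$, the only bounded real array $(c_\alpha)$ satisfying*
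$$H_\beta(\xi):=\chi(\beta)\sum_\alpha c_\alpha\sigma_\beta^\alpha g_A(\alpha-\xi)\ge0\qquad(\beta\in\mathbb Z^2,\ \xi\in\mathbb R^2)$$
*is the zero array.*

*Proof.* (i) Write $y^\top Ay=(\pi/b)\{(y_1+ay_2)^2+b^2y_2^2\}$ with $b>0$. Since $\chi(m,n)=(-1)^n(-1)^{m(n+1)}$, Poisson summation in $m$ gives
$$\Theta_A(\xi)=\sqrt{2b}\sum_{n+l\text{ odd}}(-1)^l\,e^{-\pi b\{l^2+(n-\xi_2)^2\}/2}\,e^{i\pi l(\xi_1+a\xi_2-an)}.$$
Substitute $n=p+q$ and $l=p-q$, with $p,q\in\mathbb Z+\frac12$. The sum factors:
$$\Theta_A(\xi)=\sqrt{2b}\,\Big|\sum_{p\in\mathbb Z+1/2}e^{-\pi b(p-\xi_2/2)^2-i\pi ap^2+i\pi p(1+\xi_1+a\xi_2)}\Big|^2 .$$
The inner sum is a Fourier series in $\xi_1$ with nonzero coefficients. At $\xi=0$, the terms $p$ and $-p$ cancel.

(ii) Put $A_0=\pi A/\sqrt{\det A}$. The function $g_A$ is the convolution of $g_{A_0}$ with a positive Gaussian. Hence $\Theta_A$ is the convolution of $\Theta_{A_0}$ with that Gaussian, and (i) applies.

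(iii) With the same definition of $A_0$, we now have $g_{A_0}=g_A*\varphi$ for a positive Gaussian $\varphi$. By (4),
$$h_\beta:=(H_\beta*\varphi)(\beta)=\sum_\alpha c_\alpha\chi(\alpha)\chi(\alpha-\beta)g_{A_0}(\alpha-\beta)\ge0 .$$
For $0<\epsilon\le1$, let $\omega(\xi)=e^{-\epsilon|\xi|}$ and $\|c\|_\omega=\sum_\alpha\omega(\alpha)|c_\alpha|<\infty$. The constants below do not depend on $\epsilon$.

Because $\Theta_{A_0}(0)=0$, we may replace $\omega(\beta)$ by $\omega(\beta)-\omega(\alpha)$ in the double sum for $\sum_\beta\omega(\beta)h_\beta$. This difference has absolute value at most $\epsilon\,\omega(\alpha)|\alpha-\beta|e^{|\alpha-\beta|}$. Therefore
$$\sum_\beta\omega(\beta)h_\beta\le C\epsilon\|c\|_\omega .$$

Next put $d_\beta=(H_0*\varphi)(\beta)=\sum_\alpha c_\alpha g_{A_0}(\alpha-\beta)\ge0$. Then $d_\beta=h_\beta$ on $2\mathbb Z^2$. For both $\Lambda=\mathbb Z^2$ and $\Lambda=2\mathbb Z^2$, we have $\sum_{\beta\in\Lambda}\omega(\beta)\varphi(\beta-\xi)\asymp\omega(\xi)$ uniformly in $\xi$. Integrating against $H_0\ge0$ gives
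$$\|d\|_\omega\le C\sum_{\beta\in2\mathbb Z^2}\omega(\beta)h_\beta\le C\epsilon\|c\|_\omega .$$

Finally, the symbol $\sum_\alpha g_{A_0}(\alpha)e^{i\alpha\cdot t}$ is real analytic in $t$, and it is strictly positive by Poisson summation. Its reciprocal has exponentially decaying Fourier coefficients, and convolving $d$ with them recovers $c$. Thus $\|c\|_\omega\le C\|d\|_\omega\le C\epsilon\|c\|_\omega$ for all small $\epsilon$. This forces $c=0$. ∎

### A.2 From lattice sums to polynomials

Let $f$ be smooth, with positive definite Hessian, on a neighborhood of a closed square $S$. Let $K$ be a compact subset of the interior of $S$. Define
$$f^*(\xi)=\max_{u\in S}\{\xi\cdot u-f(u)\},\qquad A(u)=(\nabla^2f(u))^{-1}.$$
For a polynomial $P(z)=\sum p_\alpha z^\alpha$, put $\tilde p_\alpha=p_\alpha e^{L^2f^*(\alpha/L)}$, extended by zero to $\mathbb Z^2$. Products and exponentials of vectors are taken coordinatewise.

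**Lemma A.2.** *As $L\to\infty$, uniformly in $P$, $\beta$ and $u\in K$,*
$$e^{-L^2f(u)}P(\sigma_\beta e^{Lu})=\sum_\alpha\tilde p_\alpha\sigma_\beta^\alpha\,g_{A(u)}(\alpha-L\nabla f(u))+o\big(\max_\alpha|\tilde p_\alpha|\big).$$

*Proof.* The left side equals $\sum_\alpha\tilde p_\alpha\sigma_\beta^\alpha e^{-J(y)}$, where $y=\alpha-L\nabla f(u)$ and
$$J(y)=\max_{h\in L(S-u)}\{y\cdot h-r(h)\},\qquad r(h)=L^2\{f(u+h/L)-f(u)\}-L\nabla f(u)\cdot h .$$
We have $c|h|^2\le r(h)\le C|h|^2$, and $r(h)\to\frac12h^\top\nabla^2f(u)h$ uniformly for bounded $h$ and $u\in K$. Hence $J(y)\to\frac12y^\top A(u)y$ uniformly for bounded $y$. Taking $h=y/|y|$ gives $J(y)\ge|y|-C$, which controls the tails uniformly. ∎

Say that $P$ *has the quadrant signs* if, among the points of $[-e^L,e^L]^2$ with odd integer coordinates, it is nonnegative at those in the positive quadrant and nonpositive at the others.

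**Lemma A.3.** *The following hold for all large $L$.*

*(i) Suppose $\det\nabla^2f>\pi^{-2}$ on $K$. Let $\Omega\subset(0,\infty)^2$ be a bounded open set containing $\nabla f(K)$. Then*
$$P(z)=-\sum_{\alpha\in L\Omega\cap\mathbb Z^2}\chi(\alpha)e^{-L^2f^*(\alpha/L)}z^\alpha$$
*satisfies $\chi(\beta)P(\sigma_\beta e^{Lu})\ge ce^{L^2f(u)}$ for all $\beta$ and all $u\in K$.*

*(ii) Suppose $S=[0,1]^2$ and $\det\nabla^2f<\pi^{-2}$ on $K$. If $P\ne0$ has the quadrant signs, no maximizer of $|\tilde p_\alpha|$ lies in $L\nabla f(K)$.*

*Proof.* (i) The omitted exponents are at distance at least $cL$ from $L\nabla f(K)$. By Lemma A.2 and (4),
$$\chi(\beta)e^{-L^2f(u)}P(\sigma_\beta e^{Lu})=\Theta_{A(u)}(L\nabla f(u)-\beta)+o(1).$$
Lemma A.1(ii), periodicity and compactness bound this below by a positive constant.

(ii) Suppose the claim fails along a sequence $L\to\infty$, with maximizers $\alpha_L=L\nabla f(u_L)$ and $u_L\in K$. Normalize so that $|\tilde p_{\alpha_L}|=1$. Choose $\alpha'_L\in2\mathbb Z^2$ within distance $2$ of $\alpha_L$. Along a subsequence, $u_L\to\bar u\in K$ and $\tilde p_{\alpha'_L+\alpha}\to c_\alpha$ for every $\alpha$. The array $c$ is bounded and nonzero.

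Fix $\xi$ and $\beta$. The inverse function theorem gives $u'_L\to\bar u$ with $L\nabla f(u'_L)=\alpha'_L+\xi$. Since $\bar u\in(0,1)^2$, both coordinates of $e^{Lu'_L}$ are exponentially large and are $o(e^L)$. Rounding them to odd integers changes $L\nabla f(u'_L)$ by $o(1)$.

Apply the sign condition and Lemma A.2 at the rounded points, using $\sigma_\beta^{\alpha'_L}=1$. In the limit, $H_\beta(\xi)\ge0$ with $A=A(\bar u)$. This contradicts Lemma A.1(iii). ∎

### A.3 The optimal gap

**Lemma A.4.** *There is a smooth function $\psi$ on $(-1,1)^2$, symmetric in its arguments, with positive definite Hessian and $\det\nabla^2\psi=\pi^{-2}$. Moreover, $\partial_r\psi$ has the sign of $u_r$, and*
$$\psi(0)=0\le\psi\le D,\qquad\lim_{\rho\uparrow1}\psi(\rho,0)=D .$$

*Proof.* Put $U=\pi u_1/2$, $V=\pi u_2/2$ and $W=(1-\sin^2U\sin^2V)^{1/2}$. The vector field
$$\frac2{\pi^2}\big(\operatorname{arsinh}(\tan U\cos V),\ \operatorname{arsinh}(\tan V\cos U)\big)$$
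has Jacobian
$$\frac1{\pi W}\begin{pmatrix}\cos V/\cos U&-\sin U\sin V\\-\sin U\sin V&\cos U/\cos V\end{pmatrix}.$$
This matrix is symmetric and positive definite, with determinant $\pi^{-2}$. Let $\psi$ be the potential of the field with $\psi(0)=0$. It is even in each variable and increases with $|u_1|$ and $|u_2|$. Also
$$\lim_{\rho\uparrow1}\psi(\rho,0)=\frac4{\pi^3}\int_0^{\pi/2}\operatorname{arsinh}(\tan U)\,dU=\frac4{\pi^3}\int_0^\infty\frac{y\,dy}{\cosh y}=\frac{8G}{\pi^3}.$$
Since $\tan V\cos U\le1$ for $0\le V\le U$, dominated convergence gives $\psi(\rho,\rho)-\psi(\rho,0)\to0$. Monotonicity then gives $\psi\le D$. ∎

*Proof of Theorem 5.2.* Fix $\epsilon\in(0,1/4)$ and write $\mathbf 1=(1,1)$.

**Upper bound on the gap.** Let $F$ be an $L$-separator with gap $\eta>0$. Then $P(z)=F(e^{-L}z)$ has the quadrant signs, and $|p_\alpha|\le e^{-L\alpha\cdot\mathbf 1}$. Take
$$f(u)=(1-\epsilon)\psi(u-\epsilon\mathbf 1),\qquad S=[0,1]^2,\qquad K=[\epsilon,1-\epsilon]^2 .$$
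Let $\alpha$ maximize $|\tilde p_\alpha|$. Lemma A.2 at $u=\epsilon\mathbf 1$, where $f=0$, gives $\eta\le C|\tilde p_\alpha|$.

Let $u^*\in S$ attain $f^*(\alpha/L)$. Since $\alpha_r\ge0$ and $\partial_rf<0$ where $u_r<\epsilon$, both coordinates of $u^*$ are at least $\epsilon$. If $u^*\in K$, then $\alpha=L\nabla f(u^*)$, contrary to Lemma A.3(ii). So one coordinate exceeds $1-\epsilon$, and
$$|\tilde p_\alpha|\le e^{L\alpha\cdot(u^*-\mathbf 1)-L^2f(u^*)}\le e^{-L^2(1-\epsilon)\psi(1-2\epsilon,0)} .$$
Letting $L\to\infty$ and then $\epsilon\downarrow0$ gives $\limsup L^{-2}\log s(L)\le-D$.

**Construction.** Take $K=[0,1]^2$, a slightly larger square $S$, and
$$f(u)=(1-2\epsilon)^{-3}\psi(\epsilon\mathbf 1+(1-2\epsilon)u).$$
On $K$ we have $\det\nabla^2f>\pi^{-2}$, $\partial_rf\ge c_1>0$, and $0\le f\le D':=(1-2\epsilon)^{-3}D$. Let $P$ be given by Lemma A.3(i). It has degree $O(L)$, and the definition of $f^*$ gives
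$$|p_\alpha|e^{L\alpha\cdot u}\le e^{L^2f(u)}\qquad(u\in K). \tag{5}$$

It remains to correct the sign near the axes. Put
$$E_r(y)=\sum_\alpha|p_\alpha|\,y^{2\lceil\alpha_r/2\rceil}\ge0,\qquad P^\sharp(z)=P(z)-E_1(z_1)-E_2(z_2)-E_1(1).$$
If $\min_r|z_r|\le1$, one of the three subtracted terms is at least $|P(z)|$. If both $|z_r|\in[1,e^L]$ and some $z_r<0$, then $P(z)<0$. Hence $P^\sharp\le0$ on $e^L\mathcal N$.

Now let $a=2/c_1$ and $z=e^{Lu}$ with $u\in[a/L,1]^2$. By (5),
$$E_1(1)\le E_1(z_1)\le CL^2e^{L+L^2f(u_1,0)}\le CL^2e^{-L}e^{L^2f(u)},$$
and the same final bound holds for $E_2(z_2)$. Thus $P^\sharp(z)\ge c$ for large $L$.

By (5) at $u=\mathbf 1$, the polynomial $x\mapsto P^\sharp(e^Lx)$ has norm at most $CL^2e^{L+D'L^2}$. Dividing by its norm gives an $(L-a)$-separator with gap at least $e^{-D'L^2-O(L)}$. Since $D'\to D$ as $\epsilon\downarrow0$, both assertions follow. ∎

### A.4 The polynomial rule

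*Proof of Proposition 4.2.* By Hoeffding's inequality, with probability at least $1-\delta/2$ all batch-$0$ averages of $B_{jrt}B_{lrt}$, including those with $j=l$, are within $\varrho$ of their means. Condition on a batch $0$ with this property. Then $|\hat v-v|\le3\varrho$.

Put $x_{jr}=\mathbb EX^{(1)}_{jr}$. It equals either $\mu_{jr}/(2\varrho)$ or $\operatorname{sign}\mu_{jr}$, and it lies in $[-1,1]$. The batches are independent, so $\mathbb E\hat F_j=F(x_j)$.

Since $4b\varrho^2\ge1$, we have $|\operatorname{Cov}(X^{(i)}_{jr},X^{(i)}_{lr})|\le v_{jl}$. The estimates of a given monomial for competitors $j$ and $l$ therefore have covariance at most $(1+v_{jl})^d-1\le2^dv_{jl}$. Minkowski's inequality and $\|F\|_1\le1$ give
$$\operatorname{Var}\Big(k^{-1}\sum_j\hat F_j\Big)\le2^dv .$$

By Chebyshev's inequality, the statistic differs from its mean by more than the rejection threshold with probability at most $\delta/2$. If $M$ is optimal, then every $x_j\in\mathcal N$ by (1), so the mean is nonpositive. Under (3), every $x_j\in[e^{-L},1]^R$. The mean is then at least $\eta$, which exceeds twice the threshold. ∎

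### A.5 The value of pooling

*Proof of Theorem 5.3.* For independent indicators, $\mathbb P(T\le n)$ is continuous in the margins. A valid $T$ therefore satisfies
$$\mathbb P(T\le n)\le\delta\quad\text{whenever }\min_r\mu_{jr}\le0\text{ for every }j. \tag{6}$$

**(a)** Let $W_t$ be the sum in (2) and $m_s=\mathbb E[X_s\mid\mathcal G_{s-1}]$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the process $\exp(W_t-\lambda\sum_{s\le t}m_s)$ is a supermartingale. If $M\in\mathcal M_t^\star$, then $\sum_{s\le t}m_s<0$. Ville's inequality gives validity over $\mathcal P_{\rm all}$.

Take $\lambda=k\Delta/4$. Under $\mathcal A_\Delta$, we have $m=\mathbb EX_1\in[\Delta,1]$ and $\operatorname{Var}X_1\le1/(4k)$. Hence $X_1-\lambda X_1^2$ has mean at least $3m/4-\Delta/16\ge\Delta/2$ and variance at most $1/k$. With $a=nk\Delta^2$, this gives $\mathbb EW_n\ge a/8$ and $\operatorname{Var}W_n\le a/16$. By Chebyshev's inequality, the power is at least $1-\delta$ once $a$ exceeds a constant.

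For the lower bound, compare the independent laws with all margins $\Delta$ and all margins $0$. By (6) and Pinsker's inequality,
$$2(1-2\delta)^2\le\frac{nk\Delta^2}{\tau(1-\tau)}.$$
Since $n_{\rm iid}\le n_{\rm all}$, part (a) follows.

**(b), upper bound.** Fix $\theta>0$. Use the separator from Theorem 5.2 with
$$L^2=\frac{\log k}{2D+3\theta},\qquad b=\big\lceil2e^{-2L}\Delta^{-2}\log(4Rk^2/\delta)\big\rceil .$$
Then $2\varrho e^{-L}\le\Delta\le1/k$. Under $\mathcal A_\Delta$,
$$k\,2^{d+3}(v+6\varrho)\le e^{O(L)},\qquad k\eta^2=e^{\theta L^2}.$$
So (3) holds for large $k$. The rule uses $(d+1)b\le\Delta^{-2}e^{-2L+O(\log L)}$ observations. Let $\theta\downarrow0$ and note that $\sqrt{2/D}=\kappa$.

**(b), lower bound.** Suppose $n$ observations suffice. Put $w=\tau(1-\tau)/(2\sqrt n)$ and $L=\log(w/\Delta)$, so that $n\asymp\Delta^{-2}e^{-2L}$. We may assume $L>0$.

If $\|F\|_1\le1$, then $(F-\max_{\mathcal N}F)/2$ has norm at most one and is nonpositive on $\mathcal N$. Hence $\min_{[e^{-L},1]^2}F-\max_{\mathcal N}F\le2s(L)$. The finite-dimensional minimax theorem gives probability measures $\nu_1$ on $[e^{-L},1]^2$ and $\nu_0$ on $\mathcal N$ such that
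$$\Big|\int x^\alpha\,d(\nu_1-\nu_0)\Big|\le2s(L)\qquad(\alpha\in\{0,\dots,n\}^2). \tag{7}$$

Consider one competitor with independent indicators and margins $wx$, where $x\in[-1,1]^2$. Its likelihood ratio against zero margins is
$$\ell(x)=\prod_{r=1}^2\prod_{t=1}^n(1+x_r\zeta_{rt}),\qquad\zeta_{rt}=\frac{\tau-B_{rt}}{2\sqrt n}.$$
Let $Z=\sum_r|\sum_t\zeta_{rt}|$. On $[-1,1]^2$ we have $\ell\ge e^{-Z-1/2}$. For complex $x$ with $|x_r|\le2$ we have $|\ell|\le e^{2Z+1}$, so Cauchy's estimates give $\|\ell\|_1\le4e^{2Z+1}$.

By (7), the chi-square divergence between the two mixtures is
$$\mathbb E_0\frac{(\int\ell\,d(\nu_1-\nu_0))^2}{\int\ell\,d\nu_0}\le Cs(L)^2\,\mathbb E_0e^{5Z}\le Cs(L)^2.$$
The last step uses Hoeffding's lemma.

Now draw the $k$ margin vectors independently. Under $\nu_1$ the probability of $\{T\le n\}$ is at least $1-\delta$. Under $\nu_0$ it is at most $\delta$, by (6). Tensorizing the divergence gives
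$$4(1-2\delta)^2\le e^{Cks(L)^2}-1 .$$
Thus $s(L)\ge ck^{-1/2}$, and Theorem 5.2 yields $2L\le(\kappa+o(1))\sqrt{\log k}$.

**(c)** The lower bound follows from (b) by letting the additional constraints record no misses. For the upper bound we use the construction of Newman (1964) and Beigel et al. (1995). Put
$$q(y)=\prod_{i=0}^{\lceil L\rceil}(y+e^{-i})^{2R},\qquad F(x)=\prod_rq(x_r)-\sum_rq(-x_r)\prod_{r'\ne r}q(x_{r'}).$$
For $y\le0$ we have $q(-y)\ge q(y)\ge0$, so $F\le0$ on $\mathcal N$.

For $y\in[e^{-L},1]$, some $e^{-i}$ is within a factor $e$ of $y$, which gives $q(-y)\le4^{-R}q(y)$. Hence $F\ge q(0)^R/2\ge e^{-O(L^2)}$ on $[e^{-L},1]^R$. Also $\|F\|_1\le(R+1)q(1)^R=O(1)$ and $\deg F=O(L)$. Normalize $F$ and repeat the upper bound in (b) with $L=c\sqrt{\log k}$ for small $c$. ∎

### A.6 The limit without stationarity

**Lemma A.5.** *For every $N\ge1$, there are independent fair signs $\varepsilon_1,\dots,\varepsilon_N$, adapted to a filtration $(\mathcal H_t)$, such that*
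$$\Big|\sum_{t\le N}\mathbb E[\varepsilon_t\mid\mathcal H_{t-1}]\Big|\ge\frac{\sqrt N}{52}\quad\text{almost surely.}$$

*Proof.* If $\sqrt N<26$, disclose $\varepsilon_1$ at time $0$. Otherwise let $h=\lfloor\sqrt N/26\rfloor\ge\sqrt N/52$. For a path with partial sums $S_t$, define
$$Z^0_t=0,\qquad Z_t^{\pm1}=S_t\mp\sum_{s\le t}(4h\pm S_{s-1})^{-1},$$
up to the first time $\nu$ at which two of these numbers differ by at least $2h$.

By induction, $Z_t^{+1}\le S_t\le Z_t^{-1}$ and $|S_t|<2h$ for $t<\nu$. So the denominators are positive and $|S_\nu|\le2h$. Also $Z^{-1}_t-Z^{+1}_t\ge t/(2h)$, which gives $\nu\le4h^2\le N/2$.

Draw a uniform label $a\in\{0,\pm1\}$ and disclose it at time $0$.

- If $a=0$, draw the path up to $\nu$ with fair signs and disclose it at time $0$.
- If $a=\pm1$, draw the signs up to $\nu$ successively, with conditional means $a/(4h+aS_{t-1})$.

Given $a$, the likelihood ratio of the stopped path against fair signs telescopes to $1+aS_\nu/(4h)$. Averaging over $a$ shows that the stopped path has the fair law. Given this path, each label has probability at least $1/6$.

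Call a continuation of the path *forbidden* for $a$ if $|S_N-Z^a_\nu|<h$. At most $h$ values of $S_N$ are forbidden for each label. Under fair signs, they have total probability at most $h\sqrt{2/N}<1/18$. By the definition of $\nu$, no continuation is forbidden for all three labels.

Given the stopped path, we can therefore couple the label with a fair continuation that is never forbidden. First assign each continuation that is forbidden for some label to a label that permits it. This uses mass at most $1/6$. Then distribute the remaining mass to match the label probabilities.

At time $\nu$, draw the continuation from this coupling given the label, and disclose it. The full path has the fair law. Its conditional means sum to $S_N-Z^a_\nu$, whose absolute value is at least $h$. ∎

*Proof of Theorem 5.4.* For the upper bound, take $n=\lceil2\Delta^{-2}\log(R/\delta)\rceil$. Exclude $M$ at time $n$ if all empirical miss rates of competitor $1$ are at most $\tau-\Delta/2$. The Azuma–Hoeffding inequality gives both validity and power.

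For the lower bound it suffices to treat $R=2$. Let $T$ be valid over $\mathcal P_{\rm all}$. Let $\mathbb P_\Delta$ make all competitor indicators independent Bernoulli$(p)$, with $p=\tau-\Delta$.

Fix an integer $q$ with $1/q<1-2\delta$. Group the blocks $(2^i,2^{i+1}]$, $i\ge0$, by the residue of $i$ modulo $q$. For one residue, the union $J$ of its blocks satisfies $\mathbb P_\Delta(T\in J)\le1/q$.

We construct independent fair signs $(\varepsilon_t)_{t\ge1}$ together with a filtration. Write $m_t$ for their conditional means and $\Xi_t=\sum_{s\le t}m_s$. Disclose $\varepsilon_1$ at time $0$. On a block $(N,2N]\subset J$ with $|\Xi_N|<\sqrt N/104$, use a fresh copy of Lemma A.5, releasing its initial information at time $N$. On every other block, use fresh undisclosed fair signs, so that $\Xi$ stays constant.

Each block consists of independent fair signs conditionally on the earlier blocks. Each block $(N,2N]\subset J$ ends with $|\Xi_{2N}|\ge\sqrt N/104$. Consequently
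$$|\Xi_t|\ge2^{-q/2}\sqrt t/104\qquad(t\notin J). \tag{8}$$

Give each competitor an independent copy of this process. At time $t$, use fresh randomness to set its pair of misses to $(1,1)$ with probability $p^2$ and to $(0,0)$ with probability $(1-p)^2$. Otherwise set it to $(1,0)$ if $\varepsilon_t=1$ and to $(0,1)$ if $\varepsilon_t=-1$.

The observed law is exactly $\mathbb P_\Delta$. In the joint filtration, the two conditional miss probabilities are $p\pm p(1-p)m_t$. Hence
$$\max_r t\,\Gamma_{jr,t}=p(1-p)|\Xi_{j,t}|-t\Delta .$$
By (8), every competitor is infeasible at all $t\le c\Delta^{-2}$ outside $J$. Validity and (1) give
$$\mathbb P_\Delta(T\le c\Delta^{-2})\le\delta+1/q<1-\delta .\qquad∎$$

## Appendix B. Extension to the Intersection of Two Majorities

For odd $N$, let $d_N$ be the least degree of a real polynomial on $\{\pm1\}^N\times\{\pm1\}^N$ that is positive when both blocks have positive sum and negative otherwise. Beigel et al. (1995) and Sherstov (2013) show that $d_N=\Theta(\log N)$.

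**Theorem B.1.** *As $N\to\infty$,*
$$d_N=\Big(\frac{\sqrt2}{\pi}+o(1)\Big)\log N .$$

We use the following form of the existence and interior regularity theorem for optimal transport (Brenier, 1991; Caffarelli, 1992; see De Philippis and Figalli, 2014). *If $U,V\subset\mathbb R^2$ are nonempty bounded open convex sets, there is a convex $f\in C^\infty(U)$ such that $\nabla f$ is a diffeomorphism of $U$ onto $V$ and $\det\nabla^2f=|V|/|U|$.*

*Proof.* Average over permutations within each block, as in Minsky and Papert (1969). This shows that $d_N$ is the least total degree of a bivariate polynomial having the quadrant signs strictly, with $L=\log N$. Let
$$V_\gamma=\{\xi\in(0,\infty)^2:\xi_1+\xi_2<\gamma\},\qquad|V_\gamma|=\gamma^2/2 .$$

Suppose $\gamma>\sqrt2/\pi$. Choose an open square $U\supset[0,1]^2$ with $|V_\gamma|/|U|>\pi^{-2}$, and let $f$ transport $U$ to $V_\gamma$. Apply Lemma A.3(i) with $K=[0,1]^2$, $\Omega=V_\gamma$, and a closed square $S\subset U$ whose interior contains $K$. The resulting polynomial has the strict signs and degree less than $\gamma L$.

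Suppose $0<\gamma<\sqrt2/\pi$. Choose an open triangle $V\supset\overline{V_\gamma}$ with $|V|<\pi^{-2}$, and let $f_0$ transport $(0,1)^2$ to $V$. The compact set $(\nabla f_0)^{-1}(\overline{V_\gamma})$ lies in $(\epsilon,1-\epsilon)^2$ for some $\epsilon>0$. Put
$$f(u)=\frac{f_0(\epsilon\mathbf 1+(1-2\epsilon)u)}{1-2\epsilon},\qquad K=(\nabla f)^{-1}(\overline{V_\gamma})\subset(0,1)^2 .$$
Then $f$ is smooth near $[0,1]^2$ and $\det\nabla^2f<\pi^{-2}$. Every exponent of a polynomial of degree at most $\gamma L$ lies in $L\nabla f(K)$. By Lemma A.3(ii), no such nonzero polynomial has the quadrant signs when $L$ is large. ∎
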